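\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\par\smallskip\noindent\textit{Proof:}\enspace}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Rt}{\mathcal R}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dl}{\underline\delta}
\newcommand{\du}{\bar\delta}

\title{\LARGE\bf An Elementary Proof of Capturability and Nash Equilibrium in Prospect Theoretic Pursuit-Evasion Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Wang, Yang and Wang on capture and Nash equilibrium in linear pursuit-evasion (PE) games under Cumulative Prospect Theory (CPT). Their sufficient conditions and standing assumptions are used: a continuous branch of stabilizing Riccati solutions with endpoint conditions when the control capabilities differ, and self-consistency when they are equal. Firstly, the Nash property in all three scenarios is reduced to one matrix inequality. Secondly, this inequality is derived directly from the Riccati equations for every positive definite stabilizing solution. Finally, the intermediate value theorem completes the proof. Both Brouwer constructions of the original proof and one of its conditions become unnecessary. As a complement, a single fixed-point argument shows that the branch need not be assumed if the explicit endpoint conditions are kept.
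\end{abstract}

\section{Introduction}
In a pursuit-evasion (PE) differential game, two players steer their relative position with opposite aims \cite{isaacs,basar}. When the cost is random, a human player may weigh gains, losses and probabilities in a biased way. Cumulative Prospect Theory (CPT) is a standard description of this bias \cite{tk}.

Recently, Wang, Yang and Wang \cite{wyw} combined the two models. Their main theorem gives conditions for capture and for a CPT-Nash equilibrium in three scenarios, including one in which the evader is stronger. Two of the scenarios are handled by separate applications of Brouwer's theorem, a tool used for coupled Riccati equations in \cite{pmc}. Each application produces a solution in a prescribed matrix interval, and the later estimates rely on that interval.

However, a self-consistent solution is then selected from a continuous branch of solutions, whose existence is an assumption of the theorem. The constructions are therefore needed only for the bounds that come with them. This raises a question: \emph{can the required bounds be read off from the Riccati equations themselves?} The contributions are as follows:

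1. The bounds are proved for every positive definite stabilizing solution, by a matrix comparison in one scenario and by one eigenvector in the other (see Proposition~\ref{p:est}). This replaces both Brouwer constructions.

2. One matrix inequality verifies the equilibrium in all three scenarios (see Proposition~\ref{p:ver}). Theorem~1 of \cite{wyw} follows, with one condition fewer (see Theorem~\ref{t:main}). No costate equations, parameterization of solutions or matrix exponential bounds are used.

3. Under the explicit endpoint conditions of \cite{wyw}, the branch assumption can be removed (see Corollary~\ref{c:free}). This complement uses Brouwer's theorem once and is not part of the proof of Theorem~\ref{t:main}.

Several ingredients are due to earlier work. The model, the reduction (\ref{red}), the self-consistency argument, the tangent remainder estimate and the Lyapunov weights $\Delta^{-1}$ and $P_1-P_2$ come from \cite{wyw}. Treating a nonlinear function of quadratic costs through a parametric linear-quadratic problem appears in \cite{li}. The matrix inequality is the classical dissipation inequality \cite{willems}, and the projection argument in the complement is the usual one for variational inequalities \cite{hs}.

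Section II recalls the model, and Section III states the main result. Section IV proves it. An example and a conclusion are given in Sections V and VI.

\textit{Notations:} Inequalities between symmetric matrices refer to the semidefinite order, $\lmin$ and $\lmax$ are the extreme eigenvalues, and $\|\cdot\|$ is the Euclidean or spectral norm. For $A,X>0$, the positive definite solution $Y$ of $YAY=X$ is
$$\Rt_A(X)\triangleq A^{-1/2}(A^{1/2}XA^{1/2})^{1/2}A^{-1/2}.$$

\section{Model of Irrational Perceptions}
The game of \cite{wyw} is recalled in II-A and its perceived indices in II-B. The dimension $n$, which equals $3$ in \cite{wyw}, is arbitrary.

\subsection{Bayesian PE Differential Game}
The relative position $x\in\mathbb R^n$ obeys
\begin{equation}\label{dyn}
\dot x=B_1u-B_2v,\qquad x(0)=x_0\neq0,
\end{equation}
with nonsingular $B_1,B_2$. For $Q_r,R,\Pi,\Sigma_q>0$, let
\begin{align*}
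J_r&\triangleq\int_0^\infty(x^TQ_rx+u^TRu-v^T\Pi v)\,dt,\\
\sigma&\triangleq\int_0^\infty x^T\Sigma_qx\,dt>0 .
\end{align*}
The actual state weight is $Q_r+\eta\Sigma_q$ with $\eta\sim\mathcal N(0,1)$, so the random cost is $J=J_r+\eta\sigma$.

A pair of controllers is \emph{admissible} if it is independent of $\eta$ and generates a trajectory on which these integrals converge absolutely, i.e., $x,u,v\in\mathcal L_2$. Then $\dot x\in\mathcal L_2$, and hence $x(t)\to0$.

\begin{assumption}\label{a:1}
The law of $\eta$ is known to both players.
\end{assumption}

\subsection{CPT-Based PE Differential Game}
The index $i=1$ refers to the pursuer and $i=2$ to the evader. Put $\tau_1=1$ and $\tau_2=-1$. For $\alpha_i,\beta_i,\gamma_i\in(0,1]$ and $\epsilon_i\ge1$, the gain, loss and probability weight are
\begin{gather*}
U_i^+\triangleq[\tau_i(J_r-J)]_+^{\alpha_i},\quad
U_i^-\triangleq\epsilon_i[\tau_i(J-J_r)]_+^{\beta_i},\\
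w_i(p)\triangleq\exp\{-(-\log p)^{\gamma_i}\},
\end{gather*}
where $[\cdot]_+$ is the positive part. The perceived index is
$$J_i\triangleq J_r-\tau_i(\mathbb C_i^+-\mathbb C_i^-),\quad
\mathbb C_i^\pm\triangleq\int_0^\infty\! w_i\big(\Pr\{U_i^\pm>h\}\big)dh .$$
Since $J-J_r=\sigma\eta$ and $\eta$ is symmetric, rescaling $h$ gives
\begin{equation}\label{red}
J_i=J_r+\tau_i\phi_i(\sigma),\quad
\phi_i(s)\triangleq\epsilon_i\chi_i^-s^{\beta_i}-\chi_i^+s^{\alpha_i}.
\end{equation}
Here $\Phi$ is the standard normal distribution function,
$$\chi_i^+\triangleq\int_0^\infty\! w_i\big(\Phi(-h^{1/\alpha_i})\big)dh
=\int_0^{1/2}\![-\Phi^{-1}(p)]^{\alpha_i}dw_i(p),$$
and $\chi_i^-$ has $\beta_i$ in place of $\alpha_i$. These constants are finite because $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$.

\begin{definition}
An admissible pair $(u^*,v^*)$ achieves \emph{capture} if $x(t)\to0$. It is a \emph{CPT-Nash equilibrium} if
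$$J_1(u^*,v^*)\le J_1(u,v^*),\quad J_2(u^*,v^*)\ge J_2(u^*,v)$$
for all admissible pairs $(u,v^*)$ and $(u^*,v)$.
\end{definition}

\section{CPT-Based Capturability and Nash Equilibrium}
The theorem is stated in III-A and compared with the formulation of \cite{wyw} in III-B.

\subsection{Main result}
Let $S_1\triangleq B_1R^{-1}B_1^T$ and $S_2\triangleq B_2\Pi^{-1}B_2^T$, with extreme eigenvalues $\underline s_i\le\bar s_i$. \textbf{Scenarios 1, 2 and 3} are the cases $S_1>S_2$, $S_1<S_2$ and $S_1=S_2$. In the first two, $\Delta>0$ denotes $S_1-S_2$ and $S_2-S_1$, respectively, and $\dl\le\du$ are its extreme eigenvalues.

Let $h_c\triangleq\sqrt2\exp\{-1-\frac12\int_0^\infty e^{-t}\ln t\,dt\}\approx0.69$. Set $\ell_i\triangleq0$ if $\beta_i=1$, and otherwise
$$\ell_i\triangleq\epsilon_i\chi_i^-\max\{\beta_i,1-\beta_i\}h_c^{\beta_i-1}\lmax(\Sigma_q).$$
Put $\ell_S\triangleq\max_i\ell_i\bar s_i$. For a parameter $y>h_c$, define
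$$\Psi_i\triangleq\tau_i\phi_i'(y),\qquad \Q_i\triangleq Q_r+\Psi_i\Sigma_q .$$
For symmetric $P_1,P_2$, the controllers
\begin{equation}\label{ctrl}
u^*=-R^{-1}B_1^TP_1x,\qquad v^*=-\Pi^{-1}B_2^TP_2x
\end{equation}
give the closed-loop matrix $F\triangleq-S_1P_1+S_2P_2$. The coupled Riccati equations at $y$ are, for $i=1,2$,
\begin{equation}\label{are}
F^TP_i+P_iF+\Q_i+P_1S_1P_1-P_2S_2P_2=0 .
\end{equation}
A solution is \emph{stabilizing} if $F$ is Hurwitz. In that case
\begin{equation}\label{lyap}
F^TM+MF=-\Sigma_q
\end{equation}
has a unique solution $M>0$, and $\sigma=x_0^TMx_0$ under (\ref{ctrl}). A stabilizing solution is \emph{self-consistent} if $x_0^TMx_0=y$.

In Scenario $k\in\{1,2\}$, fix an interval $\mathcal I=[\underline y,\bar y]\subset(h_c,\infty)$ and constants $0\le d_1\le D_1$ or $0<d_2<D_2$, respectively. Write $b\triangleq D_k/2$. For Scenario~1, define
\begin{align*}
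\underline\Gamma_1&\triangleq\Rt_\Delta(4\Q_1-D_1^2\bar s_2I),&
\overline\Gamma_1&\triangleq\Rt_\Delta(4\Q_1-d_1^2\underline s_2I),\\
\underline\Gamma_2&\triangleq\Rt_\Delta(4\Q_2+d_1^2\underline s_1I),&
\overline\Gamma_2&\triangleq\Rt_\Delta(4\Q_2+D_1^2\bar s_1I).
\end{align*}
For Scenario~2, define
\begin{align*}
\mu&\triangleq\lmin\big(-\Delta^{1/2}(\Q_1+\Q_2)\Delta^{1/2}\big),\\
\Theta&\triangleq\tfrac12\Big[\big(\tfrac14d_2^2\dl^2+2\mu\big)^{1/2}-b\du\Big]_+ .
\end{align*}
The endpoint constants are $C_1\triangleq(\du/\dl)^{1/2}$, $C_2\triangleq(D_2/d_2)^{1/2}$ and
\begin{align*}
K_1&\triangleq b\bar s_1+\du\big[(b^2\bar s_1+\lmax(\Q_2))/\dl\big]^{1/2},\\
K_2&\triangleq b\bar s_1(\bar s_2/\dl)^{1/2}+\bar s_2\big[\lmax(-\Q_2)/\dl\big]^{1/2},\\
a_1&\triangleq[\dl\,\lmin(\Q_2)]^{1/2}-b\bar s_1C_1,\\
a_2&\triangleq\lmin(\Q_1-\Q_2)/D_2 .
\end{align*}

\begin{assumption}\label{a:2}
In Scenario $k\in\{1,2\}$:

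(i) Equations (\ref{are}) have positive definite stabilizing solutions $(P_1(y),P_2(y))$ depending continuously on $y\in\mathcal I$.

(ii) The following endpoint conditions hold:
$$\frac{\lmin(\Sigma_q)\|x_0\|^2}{2K_k(\underline y)}\ge\underline y,\qquad
\frac{C_k^2\lmax(\Sigma_q)\|x_0\|^2}{2a_k(\bar y)}\le\bar y .$$
\end{assumption}

\begin{theorem}[\bf Capturability and Nash equilibrium]\label{t:main}
Let Assumptions~\ref{a:1}--\ref{a:2} hold. In each of the following cases, (\ref{are}) has a self-consistent positive definite solution whose controllers (\ref{ctrl}) achieve capture and form a CPT-Nash equilibrium.

(a) In \textbf{Scenario 1}, for all $y\in\mathcal I$,
\begin{gather}
4\Q_1>D_1^2\bar s_2I,\label{a1}\\
\underline\Gamma_1-\overline\Gamma_2\ge d_1I,\label{a2}\\
\overline\Gamma_1-\underline\Gamma_2\le D_1I,\label{a3}\\
\Q_2>\du^{\,2}\dl^{-3}\big(b\bar s_1+\sqrt{\ell_S}\big)^2I.\label{a4}
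\end{gather}

(b) In \textbf{Scenario 2}, for all $y\in\mathcal I$,
\begin{gather}
0<\Q_1<-\Q_2,\label{b1}\\
-\Q_2\le b^2S_1+(\Theta^2/\du)I,\label{b2}\\
\Q_1-\Q_2>D_2\sqrt{\ell_S}\,I.\label{b3}
\end{gather}

(c) In \textbf{Scenario 3}, for some $y>h_c$,
\begin{equation}\label{c1}
\Q_1=-\Q_2>0,\qquad\Q_1\ge\max\{\ell_1,\ell_2\}I,
\end{equation}
and $y=x_0^TMx_0$, where $M$ solves (\ref{lyap}) for $F=-S_1\Rt_{S_1}(\Q_1)$.
\end{theorem}
\begin{pf}See Section IV-C.\end{pf}

\subsection{Analysis of Conditions}
Theorem~\ref{t:main} contains \cite[Theorem~1]{wyw}. Conditions (\ref{a1})--(\ref{c1}) are conditions (28)--(32) and (34)--(37) of that paper, and its condition (33) is not required. The equation for $y$ in (c) is the self-consistency that \cite[Section IV-C]{wyw} imposes in Scenario~3. The matrix in \cite[(25)]{wyw} is $F$ after a change of variables.

Assumption~\ref{a:2} is Assumption~2 of \cite{wyw}, written out for the positive definite solutions considered there and with the endpoint conditions of its Section IV-C. The branch is \emph{not} required to satisfy $d_kI\le2(P_1-P_2)\le D_kI$, the bounds on which the estimates of \cite{wyw} rest. Part (ii) enters the proof only through the crossing property (\ref{cross}), which may be assumed in its place.

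\section{Ancillary results and proof of main result}
Section IV-A gives the verification criterion, and IV-B the estimates. Theorem~\ref{t:main} is proved in IV-C. Section IV-D contains the complement.

Two known inequalities are used: monotonicity of the square root \cite{bhatia} and a reverse Young inequality \cite{km}.

\begin{lemma}\label{l:el}
(i) Let $A>0$, $X,Y\ge0$ and $X+Y>0$. If $XAX\le YAY$, then $X\le Y$. The same holds with strict inequalities.

(ii) For $s,y>0$ and $0<\beta<1$,
$$\beta s+(1-\beta)y-s^\beta y^{1-\beta}\le\max\{\beta,1-\beta\}(\sqrt s-\sqrt y)^2 .$$
\end{lemma}
\begin{pf}
(i) Congruence by $A^{1/2}$ reduces the claim to $A=I$. If $(Y-X)\xi=\lambda\xi$, then $\xi^T(Y^2-X^2)\xi=\lambda\,\xi^T(X+Y)\xi$, which determines the sign of $\lambda$.

(ii) By symmetry and homogeneity, take $\beta\ge1/2$, $y=1$ and $s=t^2$. The claim becomes Bernoulli's inequality $t^{2\beta}\ge1+2\beta(t-1)$.
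\end{pf}

\subsection{Verification of the CPT-Nash Equilibrium}
\begin{proposition}\label{p:ver}
Consider a self-consistent solution of (\ref{are}) at $y>h_c$. If symmetric matrices $X_1,X_2$ satisfy
\begin{equation}\label{br}
F^TX_i+X_iF+X_iS_iX_i+\ell_iI\le0,\quad i=1,2,
\end{equation}
then (\ref{ctrl}) achieves capture and is a CPT-Nash equilibrium.
\end{proposition}
\begin{pf}See Appendix A.\end{pf}

\subsection{Estimates for Stabilizing Solutions}
Put $Z\triangleq P_1-P_2$ and $\Lambda\triangleq S_1-S_2$. Then $F=-S_1Z-\Lambda P_2$, and expanding (\ref{are}) gives
\begin{align}
\Q_1&=P_1\Lambda P_1+ZS_2Z,\label{r1}\\
\Q_2&=P_2\Lambda P_2-ZS_1Z.\label{r2}
\end{align}
With $c\triangleq\Psi_1-\Psi_2$, the difference of the equations (\ref{are}) is
\begin{equation}\label{diff}
F^TZ+ZF=-(\Q_1-\Q_2)=-c\Sigma_q .
\end{equation}
Thus every stabilizing solution satisfies $Z=cM$.

\begin{proposition}\label{p:est}
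In Scenario $k\in\{1,2\}$, let the corresponding conditions of Theorem~\ref{t:main} hold at $y$. Take any stabilizing solution at $y$, positive definite if $k=1$. Set $\rho\triangleq a_1/C_1$ if $k=1$ and $\rho\triangleq a_2$ if $k=2$. Then $\rho>\sqrt{\ell_S}$, $c\ge0$, $\lmin(Z)\le b$, and some matrix $H$ satisfies
\begin{equation}\label{H}
0<H\le I,\qquad F^TH+HF\le-2\rho I .
\end{equation}
Moreover,
\begin{equation}\label{end}
\frac{\lmin(\Sigma_q)}{2K_k}\le\frac{x_0^TMx_0}{\|x_0\|^2}\le\frac{C_k^2\lmax(\Sigma_q)}{2a_k}.
\end{equation}
\end{proposition}
\begin{pf}See Appendix B.\end{pf}

\subsection{Proof of Theorem~\ref{t:main}}
\textbf{Scenarios 1 and 2.} Along the branch, (\ref{lyap}) is a nonsingular linear system with continuous coefficients. Hence $Y(y)\triangleq x_0^TM(y)x_0$ is continuous. By (\ref{end}) and Assumption~\ref{a:2}(ii),
\begin{equation}\label{cross}
Y(\underline y)\ge\underline y,\qquad Y(\bar y)\le\bar y .
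\end{equation}
The intermediate value theorem gives $y\in\mathcal I$ with $Y(y)=y$. At this $y$, take $X_i=\rho H/\bar s_i$. By (\ref{H}), the left side of (\ref{br}) is at most
$$\big(-2\rho^2/\bar s_i+\rho^2/\bar s_i+\ell_i\big)I\le0 .$$
Proposition~\ref{p:ver} applies.

\textbf{Scenario 3.} Take $Z=\Rt_{S_1}(\Q_1)$, any $P_2>0$, and $P_1=P_2+Z$. Since $\Lambda=0$, equations (\ref{r1})--(\ref{r2}) hold and $F=-S_1Z$. As $F^TZ+ZF=-2\Q_1<0$, the solution is stabilizing, and it is self-consistent by hypothesis. For $X_i=Z$, the left side of (\ref{br}) equals $\ell_iI-\Q_1\le0$. Proposition~\ref{p:ver} applies again. \hfill$\blacksquare$

\subsection{Removal of the Branch Assumption}
The proof above takes its Riccati solutions from Assumption~\ref{a:2}(i). They can also be constructed, by one argument for both scenarios. Let $\pi_{\mathcal I}(t)$ be the point of $\mathcal I$ nearest to $t$.

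\begin{proposition}\label{p:ex}
In Scenario 1 or 2, suppose that on $\mathcal I$ one has $\Q_1>\Q_2$, and $\Q_1+\Q_2$ is definite with the sign of $\Lambda$. Then, at some $y\in\mathcal I$, (\ref{are}) has a positive definite stabilizing solution with $y=\pi_{\mathcal I}(x_0^TMx_0)$.
\end{proposition}
\begin{pf}See Appendix C.\end{pf}

Taking $\mathcal I$ to be a single point gives solvability at a prescribed $y$, without reference to $d_k$ or $D_k$.

\begin{corollary}\label{c:free}
Theorem~\ref{t:main} remains true when Assumption~\ref{a:2}(i) is deleted and Assumption~\ref{a:2}(ii) is kept.
\end{corollary}
\begin{pf}
In Scenario~1 with $D_1=0$, (\ref{a2})--(\ref{a3}) force $\Q_1=\Q_2$. Then $P_1=P_2=\Rt_\Delta(\Q_1)$ is a branch as required, since $F^TP_1+P_1F=-2\Q_1<0$.

In Scenario~1 with $D_1>0$, the first paragraph of Appendix B gives $\Q_1>\Q_2>0$. In Scenario~2, (\ref{b1}) holds. In both cases Proposition~\ref{p:ex} provides a solution. If $x_0^TMx_0\notin\mathcal I$, then $y$ is the nearer endpoint, which contradicts (\ref{end}) and Assumption~\ref{a:2}(ii). The solution is therefore self-consistent, and $X_i=\rho H/\bar s_i$ works as in Section IV-C.
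\end{pf}

\section{Illustrative Example}
Consider Scenario~2 with $B_1=B_2=R=I$, $\Pi=\frac12I$, $Q_r=2I$, $\Sigma_q=12\sqrt{2\pi}\,I$ and $\|x_0\|=1$. Let $\epsilon_2=2$, and let all other CPT parameters equal $1$. Then $\chi_i^\pm=1/\sqrt{2\pi}$, $\ell_S=0$, $\Q_1=2I$ and $\Q_2=-10I$ for every $y$.

For $d_2=4$, $D_2=8$ and $\mathcal I=[1,21]$, conditions (\ref{b1})--(\ref{b3}) hold. So do the endpoint conditions, since $K_2<12$, $C_2^2=2$ and $a_2=3/2$. The constant branch $(P_1,P_2)=(4I,I)$ has $F=-2I$ and is self-consistent at $y=3\sqrt{2\pi}$.

A second stabilizing solution is $(-\sqrt2I,-2\sqrt2I)$, with $F=-3\sqrt2I$ and $y=2\sqrt\pi$. It violates $2Z\ge d_2I$, so it lies outside the matrix interval used in \cite{wyw}. Propositions~\ref{p:ver} and \ref{p:est} show that it also yields capture and an equilibrium.

\section{Conclusion}
Under the assumptions of \cite{wyw}, capture and the CPT-Nash equilibrium follow from direct estimates on the Riccati equations, one dissipation inequality and the intermediate value theorem. With the explicit endpoint conditions, the continuous branch can also be dispensed with. The conditions remain sufficient only, and the example shows that the equilibrium need not be unique.

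\section*{Appendix A\\ Proof of Proposition~\ref{p:ver}}
Since $F$ is Hurwitz, (\ref{ctrl}) is admissible and $x^*(t)=e^{Ft}x_0\to0$. On this trajectory $\sigma=y$. Denote the corresponding indices by $J_i^*$.

Let player $i$ deviate admissibly while the other keeps the feedback (\ref{ctrl}). Put
$$g\triangleq\dot x-Fx,\qquad E\triangleq\int_0^\infty g^TS_i^{-1}g\,dt .$$
If $i=1$, then $B_1u=g-S_1P_1x$. If $i=2$, then $B_2v=-g-S_2P_2x$. Also $u^TRu=(B_1u)^TS_1^{-1}B_1u$, and likewise for $v$. Substitution in (\ref{are}) gives
$$x^T\Q_ix+u^TRu-v^T\Pi v+\tfrac{d}{dt}(x^TP_ix)=\tau_i\,g^TS_i^{-1}g .$$
Hence $J_r+\Psi_i\sigma=x_0^TP_ix_0+\tau_iE$. Subtracting the case $g=0$ and using (\ref{red}) yields
$$\tau_i(J_i-J_i^*)=E+\phi_i(\sigma)-\phi_i(y)-\phi_i'(y)(\sigma-y).$$

The term $-\chi_i^+s^{\alpha_i}$ of $\phi_i$ is convex, so its contribution to the right side is nonnegative. The other term contributes zero if $\beta_i=1$. Otherwise apply Lemma~\ref{l:el}(ii), multiplied by $y^{\beta_i-1}$, and note that $y^{\beta_i-1}\le h_c^{\beta_i-1}$. With $e\triangleq x-x^*$,
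$$\tau_i(J_i-J_i^*)\ge E-\frac{\ell_i(\sqrt\sigma-\sqrt y)^2}{\lmax(\Sigma_q)}\ge E-\ell_i\!\int_0^\infty\!\|e\|^2dt,$$
where the last step is the triangle inequality in $\mathcal L_2$.

Finally, $\dot e=Fe+g$, $e(0)=0$ and $e(t)\to0$. Since $2e^TX_ig\le e^TX_iS_iX_ie+g^TS_i^{-1}g$, inequality (\ref{br}) gives
$$\tfrac{d}{dt}(e^TX_ie)\le g^TS_i^{-1}g-\ell_i\|e\|^2 .$$
Integration shows that $E\ge\ell_i\int_0^\infty\|e\|^2dt$. Thus $\tau_i(J_i-J_i^*)\ge0$ for both players. \hfill$\blacksquare$

\section*{Appendix B\\ Proof of Proposition~\ref{p:est}}
(a) \textbf{Scenario 1.} Suppose that $c<0$, or that $c=0$ and $D_1>0$. Then Lemma~\ref{l:el}(i) gives $\underline\Gamma_1<\overline\Gamma_2$, contrary to (\ref{a2}). Hence $c\ge0$, with $c>0$ if $D_1>0$.

It follows that $Z=cM\ge0$. Put $\nu\triangleq(\lmin(\Q_2)/\du)^{1/2}$. Then $\rho=\dl\nu-b\bar s_1$, and (\ref{a4}) gives $\rho>\sqrt{\ell_S}$.

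Let $G_1\triangleq\overline\Gamma_1/2$ and $G_2\triangleq\underline\Gamma_2/2$, so that
$$G_1\Delta G_1=\Q_1-\tfrac14d_1^2\underline s_2I,\quad G_2\Delta G_2=\Q_2+\tfrac14d_1^2\underline s_1I,$$
and $G_1-G_2\le bI$ by (\ref{a3}). If $Z>bI$, then $ZS_iZ\ge\frac14d_1^2\underline s_iI$. In that case (\ref{r1})--(\ref{r2}) and Lemma~\ref{l:el}(i) give $P_1\le G_1$ and $P_2\ge G_2$, whence $Z\le bI$, a contradiction. So $\lmin(Z)\le b$.

Both $P_2\Delta P_2$ and $G_2\Delta G_2$ are at least $\Q_2\ge\nu^2\Delta$, so $P_2,G_2\ge\nu I$. Also $G_1\ge G_2$, because $\overline\Gamma_1\ge\underline\Gamma_1\ge\overline\Gamma_2\ge\underline\Gamma_2$ by Lemma~\ref{l:el}(i) and (\ref{a2}).

Take $H\triangleq\dl\Delta^{-1}$. Since $\dl\nu\ge b\bar s_1$, every $X\ge\nu I$ satisfies
\begin{align*}
(X+\tfrac b2H)\Delta(X+\tfrac b2H)&\ge X\Delta X+b\dl X\\
&\ge X\Delta X+b^2\bar s_1I .
\end{align*}
For $X=G_1$ the last expression is at least $\Q_1\ge P_1\Delta P_1$. For $X=P_2$ it is at least $G_2\Delta G_2$. Lemma~\ref{l:el}(i) yields
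$$P_1\le G_1+\tfrac b2H,\qquad G_2\le P_2+\tfrac b2H .$$
Thus $0\le Z\le bI+bH$, which implies $\|Z-bH\|\le b$. Now
$$-HF=\dl P_2+bHS_1H+HS_1(Z-bH).$$
The first term is at least $\dl\nu I$, the second is positive semidefinite, and the third has norm at most $b\bar s_1$. This proves (\ref{H}).

(b) \textbf{Scenario 2.} By (\ref{b3}), $\rho>\sqrt{\ell_S}$ and $c>0$, so $Z>0$. It suffices to show that $Z\le bI$, since (\ref{diff}) then gives (\ref{H}) for $H\triangleq Z/b$.

Suppose that $Z\xi=z\xi$ with $\|\xi\|=1$ and $z>b$. Put
$$s=\xi^TS_1\xi,\ \ q_i=\xi^T\Q_i\xi,\ \ p=\|\Delta^{1/2}P_2\xi\|,\ \ \theta=\Theta/\sqrt{\du}.$$
By (\ref{r2}) and (\ref{b2}),
\begin{equation}\label{e1}
sz^2+p^2=-q_2\le sb^2+\theta^2 .
\end{equation}
Hence $p<\theta$, and in particular $\Theta>0$. Testing at $\Delta^{-1/2}\xi$ shows that $\mu\le-\du(q_1+q_2)$. The definition of $\Theta$ therefore gives $(2\Theta+b\du)^2\le b^2\du^2-2\du(q_1+q_2)$, that is,
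$$q_1+q_2\le-2\theta^2-2b\theta\sqrt{\du}.$$
Adding twice the inequality in (\ref{e1}) yields
$$0<q_1-q_2\le2b\big(sb-\theta\sqrt{\du}\big).$$
On the other hand, (\ref{diff}) and $F=-S_1Z+\Delta P_2$ give
$$q_1-q_2=-2z\,\xi^TF\xi\ge2z\big(sz-p\sqrt{\du}\big).$$
These two bounds are incompatible, since $z>b$ and $p<\theta$.

(c) \textbf{The bounds (\ref{end}).} Integrating (\ref{H}) along $x^*=e^{Ft}x_0$ gives $2\rho\int_0^\infty\|x^*\|^2dt\le\|x_0\|^2$. The upper bound follows because $\rho\ge a_k/C_k^2$.

For the lower bound, let $\xi$ be a unit eigenvector of $M$ for $m\triangleq\lmin(M)$. Since $Z=cM$ with $c\ge0$, one has $Z\xi=z\xi$ with $z=\lmin(Z)\in[0,b]$. By (\ref{r2}), the number $p\triangleq\|\Delta^{1/2}P_2\xi\|$ satisfies $p^2\le b^2\bar s_1+\lmax(\Q_2)$ in Scenario~1 and $p^2\le\lmax(-\Q_2)$ in Scenario~2. Therefore
$$\|F\xi\|\le b\bar s_1+p\sqrt{\du}\le K_k,$$
where $\dl\le\du$ is used, together with $\du\le\bar s_2$ in Scenario~2. By (\ref{lyap}), $\lmin(\Sigma_q)\le-2m\,\xi^TF\xi\le2mK_k$. Since $x_0^TMx_0\ge m\|x_0\|^2$, the lower bound follows. \hfill$\blacksquare$

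\section*{Appendix C\\ Proof of Proposition~\ref{p:ex}}
Let $G\triangleq\pm(\Q_1+\Q_2)>0$. For any $M\ge0$, define successively
\begin{gather*}
y=\pi_{\mathcal I}(x_0^TMx_0),\qquad Z=c(y)M,\\
N=\Rt_\Delta\big(Z\Delta Z+2G(y)\big),\\
P_1=\tfrac12(N+Z),\qquad P_2=\tfrac12(N-Z).
\end{gather*}
Lemma~\ref{l:el}(i) gives $N>Z\ge0$, so $P_1,P_2>0$. The sum of (\ref{r1}) and (\ref{r2}) reads $N\Lambda N-Z\Lambda Z=2(\Q_1+\Q_2)$, and it holds by construction. Their difference (\ref{diff}) holds at any zero of the continuous map
$$f(M)\triangleq F^TM+MF+\Sigma_q,$$
where $F=-\frac12[(S_1+S_2)Z+\Lambda N]$.

If $M\xi=0$ and $\|\xi\|=1$, then $\xi^Tf(M)\xi=\xi^T\Sigma_q\xi>0$. If instead $M\xi=r\xi$ with $r>0$, put $\delta=\xi^T\Delta\xi$. The Cauchy--Schwarz inequality gives
$$|\xi^T\Lambda N\xi|\le\sqrt\delta\,\big(c^2r^2\delta+2\xi^TG\xi\big)^{1/2}\le cr\delta+L,$$
where $L\triangleq\max_{\mathcal I}(2\du\|G\|)^{1/2}$. Consequently,
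$$\xi^Tf(M)\xi\le\lmax(\Sigma_q)+Lr-cr^2\xi^T(S_1+S_2-\Delta)\xi .$$
The matrix $S_1+S_2-\Delta$ equals $2S_2$ or $2S_1$, and $\min_{\mathcal I}c>0$. Hence $r$ can be fixed so large that the right side is negative for all such $M$ and $\xi$.

Let $T(M)$ be obtained from $M+f(M)$ by replacing each eigenvalue with the nearest point of $[0,r]$. This is a continuous self-map of the compact convex set $\{0\le M\le rI\}$, so Brouwer's theorem gives $M=T(M)$.

An orthonormal eigenbasis of $M+f(M)$ then diagonalizes $M$, and hence $f(M)$. For a vector $\xi$ of this basis, a negative eigenvalue of $f(M)$ forces $M\xi=0$, and a positive one forces $M\xi=r\xi$. Both contradict the signs found above, so $f(M)=0$. This is (\ref{lyap}). It excludes kernel vectors of $M$, so $M>0$, and $F$ is Hurwitz by Lyapunov's theorem. \hfill$\blacksquare$

\begin{thebibliography}{10}
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
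\bibitem{basar} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. Academic Press, 1995.
\bibitem{tk} A. Tversky and D. Kahneman, ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{J. Risk Uncertain.}, vol. 5, pp. 297--323, 1992.
\bibitem{wyw} Z. Wang, H. Yang, and X. Wang, ``Prospect theoretic approach to pursuit-evasion differential games with risk aversion and probability sensitivity,'' arXiv:2603.27286, 2026.
\bibitem{pmc} G. P. Papavassilopoulos, J. V. Medanic, and J. B. Cruz, Jr., ``On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games,'' \emph{J. Optim. Theory Appl.}, vol. 28, pp. 49--76, 1979.
\bibitem{li} D. Li, ``On general multiple linear-quadratic control problems,'' \emph{IEEE Trans. Autom. Control}, vol. 38, no. 11, 1993.
\bibitem{willems} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 16, pp. 621--634, 1971.
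\bibitem{hs} P. Hartman and G. Stampacchia, ``On some non-linear elliptic differential-functional equations,'' \emph{Acta Math.}, vol. 115, pp. 271--310, 1966.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{km} F. Kittaneh and Y. Manasrah, ``Reverse Young and Heinz inequalities for matrices,'' \emph{Linear Multilinear Algebra}, vol. 59, pp. 1031--1037, 2011.
\end{thebibliography}

\end{document}
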